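# A short proof of the Dell'Amico–Martello–Vigo bound for non-oriented two-dimensional bin packing

Claude

*Autonomous unpublished manuscript*

## Abstract

Rectangular items with integer sizes have to be packed orthogonally into as few identical rectangular bins as possible, and each item may be turned by 90°. Dell'Amico, Martello and Vigo obtained a lower bound for this problem by cutting the items into squares. We give a short, self-contained proof of their theorem, for every bin shape and every admissible value of its parameter. The bound is the maximum of two independent terms. One follows from a pigeonhole count and the other from stretching the squares. The same decomposition gives a brief proof that, once the squares are sorted, the best bound is found in time linear in their number.

*Keywords:* Cutting and packing; Lower bound; Item rotation

## 1. Introduction

An instance of the *non-oriented two-dimensional bin packing problem*, 2BP|R|F, consists of $n$ rectangular *items* of sizes $w_j\times h_j$ and a supply of *bins* of width $W$ and height $H$. A packing places each item in a bin, in either orientation and with edges parallel to those of the bin, so that no two items overlap. We write $z$ for the least number of bins in a packing.

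Computing $z$ is strongly NP-hard. Lower bounds for the variant with fixed orientation are due, among others, to Martello and Vigo [9] and to Fekete and Schepers [4]. Dell'Amico, Martello and Vigo [3] gave a bound that allows for rotation, and further bounds were obtained by Boschetti and Mingozzi [1] and by Clautiaux et al. [2]. Those of [2] dominate the bound of [3] when the bins are square; see also the discussion in Polyakovskiy and M'Hallah [10]. The area is surveyed by Iori et al. [6].

We know of no proof of the main theorem of [3] for rectangular bins other than the original one. That proof relies on the optimality of a greedy matching, passes to an optimal packing of the larger squares, and then estimates how many more bins the smaller squares need. The proof given here uses neither auxiliary optimum: it reads two inequalities directly off one packing. The bound and its running time are results of [3], and our contribution is the argument. Section 2 contains the statements and proofs. Section 3 compares them with earlier arguments and credits the ideas used.

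Throughout, the data are positive integers, $W\ge H$, and each item fits into an empty bin.

## 2. Lower bounds

Cut each item, parallel to its edges, into squares of integer size, and discard any of the squares. Procedure CUTSQ of [3] is one way of doing so: it repeatedly cuts off a largest square, and drops the unit squares. Everything below holds for any such cutting.

Let $M=\{1,\dots,m\}$ index the squares that are kept, and let $l_j\le H$ be the size (edge length) of square $j$. An optimal packing of the items induces a packing of the squares into $z$ bins. **We fix this packing for the whole section.**

**Definition 1** ([3]). For an integer $q$ with $0\le q\le H/2$, partition the squares of size at least $q$ into

$$
\begin{aligned}
S_1&=\{j\in M: l_j>W-q\}, & S_2&=\{j\in M: W-q\ge l_j>W/2\},\\
S_3&=\{j\in M: W/2\ge l_j>H/2\}, & S_4&=\{j\in M: H/2\ge l_j\ge q\}.
\end{aligned}
$$

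Take the squares $i\in S_2$ in order of non-increasing $W-l_i$. Give each, as its *partner*, a largest unassigned square of $S_3$ of size at most $W-l_i$, and stop when there is none. Let $\bar S_3$ be the set of partners, and put $R=S_3\setminus\bar S_3$.

A square of $R$ is available at every step of this rule. If it fits beside $i$, it also fits beside all squares taken before $i$, so the rule reaches $i$ and chooses a square at least as large. Thus:

$$
\text{if } i\in S_2,\ j\in R \text{ and } l_i+l_j\le W,\ \text{ then } i \text{ has a partner of size at least } l_j. \tag{1}
$$

**Lemma 2.** *Let $K=\big\lfloor W/\lfloor H/2+1\rfloor\big\rfloor$ and*

$$
\tilde L=|S_2|+\max\left\{\left\lceil\frac{\sum_{j\in R}l_j}{W}\right\rceil,\ \left\lceil\frac{|R|}{K}\right\rceil\right\}.
$$

*Then $z\ge |S_1|+\tilde L$.*

**Proof.** In any bin, the squares of size greater than $H/2$ all cross the horizontal midline. So their sizes add up to at most $W$, and there are at most $K$ of them. In particular, the squares $i\in S_1\cup S_2$ lie in distinct bins. The bin of $i$ holds at most one square of $S_3$, because $W-l_i<l_i\le H$. It holds none if $i\in S_1$, because then $W-l_i<q\le H/2$. Let $Q$ be the set of squares of $S_3$ in the other $b=z-|S_1|-|S_2|$ bins.

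For $1\le k\le|R|$, let $u$ be the size of the $k$th largest square of $R$, and let $r$ be the number of $i\in S_2$ with $l_i+u\le W$. By (1), these $r$ squares have partners of size at least $u$. Hence $S_3$ contains at least $r+k$ squares of size at least $u$. At most $r$ of them share a bin with a square of $S_2$, so at least $k$ lie in $Q$.

Thus, for each $k$, the $k$th largest square of $Q$ exists and is at least as large as that of $R$. This gives

$$
\sum_{j\in R}l_j\le\sum_{j\in Q}l_j\le bW,\qquad |R|\le|Q|\le bK .
$$

Since $b$ is an integer, $\tilde L\le|S_2|+b=z-|S_1|$. □

As an example, take $W=30$, $H=18$, $q=9$, and nine square items of sizes $18,16,15,15,15,14,13,10,9$. Here $S_1=\emptyset$. The squares of sizes 16 and 18 form $S_2$, and their partners have sizes 14 and 10. The sizes in $R$ are $15,15,15,13$. For $k=4$ the proof has $u=13$ and $r=1$: five squares of $S_3$ have size at least 13, and only one of them can lie beside a square of $S_2$. The lemma gives $z\ge 2+\max\{\lceil58/30\rceil,\lceil4/3\rceil\}=4$.

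**Theorem 3** ([3, Theorem 3]). *For an integer $q$ with $0\le q\le H/2$, let $S_{23}=\{j\in S_2\cup S_3: l_j>H-q\}$ and*

$$
L(q)=|S_1|+\tilde L+\max\left\{0,\left\lceil\frac{\sum_{j\in S_2\cup S_3\cup S_4}l_j^2-\big(WH\tilde L-\sum_{j\in S_{23}}l_j(H-l_j)\big)}{WH}\right\rceil\right\}. \tag{2}
$$

*Then $z\ge L(q)$.*

**Proof.** Delete from the packing the squares of size less than $q$. Stretch each square with $l_j>W-q$ to the full width of its bin, and each square with $l_j>H-q$ to the full height.

No overlap arises. Before the stretching, any two squares $i,j$ in one bin are separated by a vertical or a horizontal line. If the line is vertical, then $l_i+l_j\le W$, so both sizes are at most $W-q$. Neither square is widened, and the same line still separates them. For a horizontal line, the same holds with heights and $H$.

The squares of $S_1$ become $W\times H$ rectangles, those of $S_{23}$ become $l_j\times H$ rectangles, and the others are unchanged. Their total area therefore satisfies

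$$
A(q):=WH|S_1|+\sum_{j\in S_2\cup S_3\cup S_4}l_j^2+\sum_{j\in S_{23}}l_j(H-l_j)\ \le\ zWH .
$$

The fraction in (2) is $A(q)/(WH)$ minus the integer $|S_1|+\tilde L$. Hence

$$
L(q)=\max\left\{|S_1|+\tilde L,\ \left\lceil\frac{A(q)}{WH}\right\rceil\right\}. \tag{3}
$$

The first term is at most $z$ by Lemma 2, and the second by the area inequality. □

In the example, all squares but the last are stretched to height 18. So $A(9)=18\cdot116+81=2169$ and $L(9)=\max\{4,\lceil2169/540\rceil\}=5$. The first term of (3) can also be the larger one. For five squares of size 7 and bins of size $20\times12$ it equals 3, while the second term is 2 for every $q$.

The two proofs use nothing about the choice of partners except (1). This property also holds for any assignment of fitting partners that has maximum total size, since otherwise making $j$ the partner of $i$ would improve the assignment. So the theorem is also true if the description of $\bar S_3$ in [3], as the largest squares that can be packed with $S_2$, is read in that sense.

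Formula (3) also settles the running time.

**Corollary 4** ([3, Corollary 4]). *Let $LB$ be the maximum of $L(q)$ over the integers $0\le q\le H/2$. Then $z\ge LB$. If the squares are given sorted by size, $LB$ can be found with $O(m)$ arithmetic operations and comparisons.*

**Proof.** The inequality is Theorem 3. The first term of (3) does not depend on $q$. Indeed, $S_3$ and $S_1\cup S_2$ do not, and a square that moves from $S_2$ to $S_1$ as $q$ grows is too large to have had a partner. This term is computed in one scan of $S_2$ and $S_3$, because a square that is too large for one residual width is too large for all later ones.

The contribution of square $j$ to $A(q)$ is its stretched area, or zero if $l_j<q$. It can change only when $q$ reaches $l_j+1$, $H-l_j+1$ or $W-l_j+1$. These values form three sorted lists of length $m$. Merge the lists and sweep $q$ from $0$ to $\lfloor H/2\rfloor$, updating one contribution per entry. This yields all values taken by $A(q)$ in $O(m)$ operations. □

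The other two corollaries of [3] can be read from (3). For $q=0$ nothing is deleted or stretched, so $L(0)\ge\lceil\sum_{j\in M}l_j^2/(WH)\rceil$. For $W=H$ the sets $S_3$ and $S_{23}$ are empty, so $L(q)=|S_1|+\max\{|S_2|,\lceil\sum_{j\in S_2\cup S_4}l_j^2/W^2\rceil\}$.

## 3. Comparison with earlier proofs

The argument above is simpler than that of [3] in three respects.

(i) *No matching has to be shown optimal.* The proof of Lemma 2 in [3] needs the greedy set $\bar S_3$ to have both maximum cardinality and maximum total size. The first property is stated there without proof, and the second is used implicitly. The usual way to supply them is an induction with exchanges, in the style of the dominance criterion of Martello and Toth [8]. Here one count, based only on (1), gives both terms of $\tilde L$. It needs no induction and moves no square.

(ii) *The small squares are not added to a packing of the large ones.* The proof of Theorem 3 in [3] introduces the unknown optimum for $S_1\cup S_2\cup S_3$, computes the usable area left in that many bins, bounds the number of further bins, and finally eliminates the unknown. By (3), these steps can all be dropped. The area inequality does not involve $\tilde L$, and it follows from one observation on separating lines that treats all four classes alike.

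(iii) *Different values of $q$ need not be compared.* The proof of Corollary 4 in [3] follows by cases how $\tilde L$, $S_{23}$ and the rounded term vary together. In (3), one term is constant and the other depends only on a sum of $m$ step functions.

The ingredients have precedents. The restrictions on which squares can share a bin, or lie above one another, are those observed in [3]. Treating items taller than half the bin as one-dimensional items goes back at least to [9], and a similar matching of medium with large items appears in the one-dimensional bound of Labbé et al. [7]. The term-by-term comparison of $R$ with $Q$ is an instance of the domination property that Gale [5] established for assignments through matroid theory. Counting above a threshold is a standard device, which here replaces that theory.

The stretched sizes are given by the dual feasible function $U^{(\varepsilon)}$ of Fekete and Schepers [4], which is implicit in [8]. So the inequality $A(q)\le zWH$ is also a special case of [4, Proposition 4 and Lemma 12]. That derivation goes through the characterization of packings by interval graphs, which the separating line makes unnecessary, and it still leaves the first term of (3) to be proved.
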